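# A Sublogarithmic Approximation and Matching Conditional Hardness for the Survivable Multi-Level Fat Tree Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The SURVIVABLE MULTI-LEVEL FAT TREE problem (SMFT) asks for the cheapest set of spare links that protects a tree-shaped access network. Ngo, Nguyen and Xu obtained the approximation ratio $\min\{\lceil L/2\rceil+1,\,2\log_2 n\}$, where $n$ is the number of nodes and $L$ is the largest number of edges on a path joining two terminals through Steiner nodes. They also proved hardness for some constant ratio.

We give a deterministic polynomial-time algorithm with ratio $O(f(L))$, and hence $O(f(n))$, where
$$f(x)=\frac{\log x\,\log\log\log x}{(\log\log x)^2}.$$
The bound $O(f(n))$ is optimal up to a constant factor, provided that for some $\epsilon>0$ no randomized algorithm decides $s$-clause 3SAT in time $2^{O(s^\epsilon)}$. For fixed $L$ we obtain the ratio $\ln\ln L+O(1)$, whose leading term is optimal unless $\mathbf P=\mathbf{NP}$.

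Keywords: Access networks, Survivability, Approximation algorithms, Hardness of approximation.

## I. Introduction

An access network is typically a tree rooted at a central office, so one failed link can disconnect many customers. Spare links remedy this. However, the equipment in the tree is simple, and a node may divert its traffic only through nodes that are no farther from the root than itself. Xu, Anshelevich and Chiang [1] formalized the resulting design problem and proved it **NP**-hard.

An instance of SMFT is a simple graph $G=(V,E)$ on $n$ nodes with non-negative rational edge weights $w$, together with a tree $G_0=(T,E_0)$ in $G$ rooted at $r$. Nodes of $T$ are *terminals*, and the others are *Steiner nodes*. The *level* $l_t$ of a terminal $t$ is its depth in $G_0$. We seek a lightest set $A\subseteq E-E_0$ such that every terminal $t\ne r$ has a path to $r$ in $E_0\cup A$ that

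(i) shares no edge with the tree path from $t$ to $r$, and

(ii) visits no terminal of level greater than $l_t$.

Following [2], an *arm* is a path between two distinct terminals whose internal nodes are Steiner nodes. It is a *$t$-arm* if it joins $t$ to a terminal of level at most $l_t$. We write $L$ for the largest number of edges of an arm, and $\Delta_s$ for the largest number of Steiner neighbors of a terminal.

Ngo, Nguyen and Xu [2] gave algorithms with ratios $\min\{\lceil L/2\rceil+1,2\log_2n\}$ and $2\Delta_s+2$, and showed that some constant ratio $c>1$ is **NP**-hard to achieve. We know of no later improvement. Our results are the following; logarithms inside asymptotic bounds are taken to be at least 1.

- For every fixed $L\ge3$, SMFT has a $(\ln\ln L+O(1))$-approximation in polynomial time. The degree of the polynomial depends on $L$ (Theorem II.5).
- On arbitrary instances, a single deterministic polynomial-time algorithm has ratio $O(f(L))$, which is $O(f(n))=o(\log n)$ (Theorem III.4).
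- If for some $\epsilon>0$ there is no randomized $2^{O(s^\epsilon)}$-time algorithm for $s$-clause 3SAT, then the ratio $O(f(n))$ is optimal up to a constant factor, even for unit weights (Theorem IV.1).
- For every large fixed $L$, the ratio $\ln\ln L-O(\ln\ln\ln L)$ is **NP**-hard to achieve. So is $\Delta_s-1-\epsilon$, for fixed $\Delta_s\ge3$ and $\epsilon>0$. Thus the linear dependence on $\Delta_s$ in [2] is necessary unless $\mathbf P=\mathbf{NP}$ (Theorem IV.2).

The algorithms use several known tools: packing by distance scales, as for online Steiner trees [3]; the relative greedy analysis [4]; recursive splitting of walks [5]; and the tree rounding of Garg, Konjevod and Ravi [6], in the form used in [7]. Telescoping ball sizes over scales appears in [8], and was recently used to shorten descriptions of tours for GROUP STEINER TREE [9], [10]. The main new point is to serve terminals of many scales with one walk, keeping a $1/j$ fraction of the $j$th scale. The resulting harmonic sum saves a second factor of $\log\log L$.

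Our main reduction builds on the recursive composition of Halperin and Krauthgamer [11] and the random groups of [12]. Attaching terminals of many scales along paths also occurs in [13], [14]. Unlike the tight bound for DIRECTED STEINER TREE in [7], ours does not need the Projection Games Conjecture, because a potential argument lets us start from a constant gap.

Section II develops the structure of optimal solutions and treats fixed $L$. Section III gives the general algorithm, and Section IV the lower bounds.

## II. The Special Case of Short Arms

We assume that the instance is feasible and denote its optimum by OPT. An edge set *serves* $t$ if it contains a $t$-arm.

**Proposition II.1** ([2, Proposition II.1])**.** *A set $A\subseteq E-E_0$ is feasible exactly when it serves every terminal other than $r$.*

For $t\ne r$, let $d_t$ be the weight of a lightest $t$-arm in $E-E_0$, and put $d(U)=\sum_{t\in U}d_t$. Buying these arms is optimal if $\mathrm{OPT}=0$, so assume $\mathrm{OPT}>0$.

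Form $\hat G$ from $(V,E-E_0)$ by splitting each terminal into nodes of degree one, one per incident edge. These are its *ports*. There are fewer than $n^2$ ports in total. Let $\rho$ be the weighted distance in $\hat G$, and put $d_p=d_t$ for a port $p$ of $t$. A path in $\hat G$ between ports of different terminals is an arm. Hence
$$\rho(p,q)\ge\min\{d_p,d_q\}\tag{1}$$
whenever $p,q$ belong to different non-root terminals.

Put $H=\lceil\log_2(L+1)\rceil$. The next three lemmas hold for all instances, and $L$ may be any upper bound on the arm length.

### A. The Structure of Optimal Solutions

**Lemma II.2.** *There are a rooted forest on $T-\{r\}$ and, for each $t\ne r$, a possibly trivial path $Q_t$ in $\hat G$ starting at a port $p_t$ of $t$, such that:*

(i) *$\sum_t w(Q_t)\le\mathrm{OPT}$;*

(ii) *if $t$ is a root of the forest, then $Q_t$ is a $t$-arm;*

(iii) *if $t$ has parent $u$, then $l_u\le l_t$ and $Q_t$ ends on $Q_u$, so $Q_t\cup Q_u$ serves $t$;*

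(iv) *every terminal has at most $L+1$ children.*

*Proof:* View an optimal solution in $\hat G$ and take a spanning forest of it. This forest is still feasible. For each $t$, fix a $t$-arm in it, starting at a port $p_t$.

Consider one component. Let $t_1,t_2,\ldots$ be the terminals $t$ with $p_t$ in this component, in non-decreasing order of level. Make $t_1$ a root and let $Q_{t_1}$ be its arm. For $j\ge2$, let $Q_{t_j}$ follow the component from $p_{t_j}$ toward $p_{t_1}$, up to the first node $v_j$ on an earlier path. The parent of $t_j$ is the $t_i$ with the largest $i<j$ such that $v_j\in Q_{t_i}$.

The paths are edge-disjoint, and (i)–(iii) follow. If $j<j'$ and $v_j=v_{j'}$, then the parent of $t_{j'}$ has index at least $j$. So the paths of the children of $u$ end at distinct nodes of $Q_u$. Since $Q_u$ is part of an arm, it has at most $L+1$ nodes. ∎

**Lemma II.3.** *The set $T-\{r\}$ can be partitioned into sets $C$, called chains, of size at most $L+1$. Each chain has a length $\ell_C$ and positions $\tau_t\in[0,\ell_C]$ for $t\in C$, such that:*

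(i) *$\sum_C\ell_C\le3\,\mathrm{OPT}$;*

(ii) *$d_t\le\ell_C$ and $\rho(p_t,p_u)\le|\tau_t-\tau_u|$ for $t,u\in C$;*

(iii) *for each integer $i\ge1$, $\;d(\{t\in C:d_t>2^{-i}\ell_C\})\le3i\ell_C$.*

*Moreover,*
$$d(T-\{r\})\le12H\cdot\mathrm{OPT}.\tag{2}$$

*Proof:* Each root $t$ of the forest forms a chain of length $w(Q_t)$. The children of a terminal $u$ form a chain $C$ of length $w(Q_u)+2\sum_{t\in C}w(Q_t)$. Walk along $Q_u$, making a round trip along each $Q_t$, and let $\tau_t$ be the distance walked on reaching $p_t$. This gives (ii). Each path is counted at most three times, which gives (i).

Let $0<y\le\ell_C/2$. By (1), the terminals of $C$ with $d_t\in(y,2y]$ have positions more than $y$ apart. They contribute at most $(\ell_C/y+1)2y\le3\ell_C$ to $d(C)$. Summing over $i$ such ranges gives (iii).

The terminals with $d_t\le2^{-H}\ell_C$ contribute at most $\ell_C$, because $|C|\le2^H$. Hence $d(C)\le4H\ell_C$, and (2) follows. ∎

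By (2), buying a lightest arm for every terminal is already an $O(\log L)$-approximation. Both of our algorithms improve on this solution greedily. Write $U(F)$ for the set of terminals of $U$ served by $F$.

**Lemma II.4.** *Let $B>0$ be a number that need not be known. Suppose a polynomial-time procedure maps each $U\subseteq\{t:d_t>0\}$ to a set $F\subseteq E-E_0$, and that whenever $d(U)>B$,*
$$U(F)\neq\emptyset\quad\text{and}\quad w(F)\le B\,\frac{d(U(F))}{d(U)}.\tag{3}$$
*Then we can find in polynomial time a feasible solution of weight at most*
$$B\bigl(2+\max\{0,\ln(12H\cdot\mathrm{OPT}/B)\}\bigr).$$

*Proof:* Buy a zero-weight arm for each $t$ with $d_t=0$, and let $U_0=\{t:d_t>0\}$. Apply the procedure to $U_i$, buy its output $F_i$, and set $U_{i+1}=U_i-U_i(F_i)$. Stop when no progress is made. Complete each intermediate solution, including the initial one, with lightest arms, and return the best result.

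Let $j$ be the first index with $d(U_j)\le B$. For $i<j-1$, (3) gives $w(F_i)\le B\ln(d(U_i)/d(U_{i+1}))$. These terms telescope, and $d(U_{j-1})>B$ if $j\ge1$. The last set $F_{j-1}$ and the completion each cost at most $B$. Now apply (2). ∎

### B. The Algorithm for Fixed $L$

**Theorem II.5.** *For every fixed $L\ge3$, instances whose arms have at most $L$ edges can be approximated in polynomial time within*
$$(1+1/L)(2+\ln(12H))=\ln\ln L+O(1).$$

*Proof:* In the forest of Lemma II.2, choose a residue modulo $L$ such that the terminals whose depth has this residue satisfy $\sum w(Q_t)\le\mathrm{OPT}/L$. Mark these terminals and all roots. The *piece* of a marked terminal consists of that terminal and its descendants, down to and including the next marked ones.

A piece has height at most $L$, so the union of its paths has at most $(L+1)^{L+2}$ edges. Only marked non-roots lie in two pieces. The unions therefore have total weight at most $B=(1+1/L)\mathrm{OPT}$.

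Every non-root shares a piece with its parent, so every terminal of the forest is served by one of the unions. By averaging, one of them satisfies (3) for any given nonempty $U$. We can thus apply Lemma II.4, minimizing $w(F)/d(U(F))$ over all sets of at most $(L+1)^{L+2}$ edges with $U(F)\ne\emptyset$. ∎

## III. An Approximation Algorithm for the General Case

We now replace exhaustive search by a linear program. The algorithm tries every $H\le\lceil\log_2n\rceil$. We analyze its cost for the correct value; the running-time bounds hold for every value. Put
$$k=\lfloor H^{1/7}\rfloor,\qquad\Gamma=n^{2/k^2}.$$
By (2), we may assume that $H$ exceeds a large absolute constant. In particular, $k\ge2$.

### A. Finding Structure Where Balls Grow Slowly

Let $N(p,y)$ be the set of ports at distance at most $y$ from $p$. For a port $p$ with $d_p>0$, its *small ball* is $N(p,d_p/(2k^3))$ and its *large ball* is $N(p,3k^kd_p)$. Call $p$ *tame* if its large ball has at most $\Gamma$ times as many ports as its small ball.

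**Lemma III.1.** *The terminals $t$ of a chain $C$ for which $d_t>0$ and $p_t$ is not tame contribute at most $8k^6\ell_C$ to $d(C)$.*

*Proof:* Put $\eta=1/(4k^3)$, and give each such terminal the interval $[\tau_t,\tau_t+\eta d_t]\subseteq[0,2\ell_C]$. It suffices to show that no point lies in more than $k^3$ intervals.

Suppose the intervals of $t_0,\ldots,t_{k^3}$ share a point, where $d_{t_0}\ge d_{t_1}\ge\cdots$. For $i<j$, (1) gives
$$d_{t_j}\le\rho(p_{t_i},p_{t_j})\le\eta\,d_{t_i}.$$
Hence $3k^kd_{t_{i+k}}\le3k^k\eta^kd_{t_i}\le\eta d_{t_i}$. So the large ball of $p_{t_{i+k}}$ lies inside the small ball of $p_{t_i}$, whose radius is $2\eta d_{t_i}$.

Since $p_{t_{i+k}}$ is not tame, the small ball grows by a factor greater than $\Gamma$ when the index drops by $k$. The small ball of $p_{t_0}$ then has more than $\Gamma^{k^2}=n^2$ ports, which is impossible. ∎

A *scale* is a number $R=k^i$ with $i\in\mathbb Z$. At scale $R$, a terminal $t$ has *class* $j(t)=j\in\{1,\ldots,k\}$ if
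$$Rk^{-j}<d_t\le Rk^{1-j}.$$
Terminals outside these ranges have no class.

Fix $U\subseteq\{t:d_t>0\}$. An *$R$-segment* is a nonempty set $W\subseteq U$, contained in one chain, such that the positions of $W$ lie in a half-open interval of length $R$, and every $t\in W$ has a class and a tame port $p_t$. Its *value* is
$$\mathrm{val}(W)=\sum_{t\in W}\frac{d_t}{j(t)}.$$

**Lemma III.2.** *If $d(U)\ge54k^6\,\mathrm{OPT}$, then for some scale $R$ there is an $R$-segment $W$ with*
$$\frac{\mathrm{val}(W)}R\ge\frac{d(U)\ln^2k}{24H\cdot\mathrm{OPT}}.$$

*Proof:* For each chain $C$, discard $t\in U\cap C$ if $p_t$ is not tame, if $d_t\le2^{-H}\ell_C$, or if $d_t>k^{-k}\ell_C$. By Lemmas III.1 and II.3, this loses at most $(8k^6+1+3k^2)\ell_C\le9k^6\ell_C$. So at least half of $d(U)$ remains.

For each chain $C$ and each scale $R\in(2^{-H}\ell_C,\ell_C]$, cover $[0,\ell_C]$ by at most $2\ell_C/R$ disjoint half-open intervals of length $R$. In each interval, the remaining terminals of $C$ that have a class form an $R$-segment or the empty set. A chain has at most $2H/\log_2k$ such scales. The total length of all intervals is thus at most $12H\cdot\mathrm{OPT}/\ln k$.

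For a remaining terminal $t$ and each $j\le k$, exactly one scale lies in $[k^{j-1}d_t,k^jd_t)$. This scale belongs to $(2^{-H}\ell_C,\ell_C]$ and gives $t$ class $j$. So the segments have total value at least
$$\frac{d(U)}2\sum_{j=1}^k\frac1j\ge\frac{d(U)\ln k}{2}.$$
The lemma follows by averaging. ∎

### B. Competing with Every Segment

**Lemma III.3.** *Given $U$, we can compute in deterministic polynomial time a set $F\subseteq E-E_0$ such that, for every scale $R$ and every $R$-segment $W$,*
$$U(F)\ne\emptyset\quad\text{and}\quad w(F)\le\frac{4R}{\mathrm{val}(W)}\,d(U(F)).$$

*Proof:* Try each of the at most $kn$ scales $R$ at which some terminal has a class, and each port $c$.

**A small set of ports.** For each $t\in U$ with a class, take a maximal set of tame ports of $t$ in $N(c,R)$ whose pairwise distances exceed $d_t/k^2$. Let $M$ be the union of these sets.

By construction and (1), the ports of class $j$ in $M$ are more than $Rk^{-j-2}$ apart. Their small balls have radius at most $Rk^{-j-2}/2$, so they are disjoint subsets of $N(c,2R)$. Each of their large balls contains $N(c,2R)$. By tameness, each small ball holds at least a $1/\Gamma$ fraction of $N(c,2R)$. Hence $|M|\le k\Gamma$.

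**The search tree.** For each $(a,b)\in M^2$, build a tree of *requests* and *choices*. The root is the request $(a,b)$, of depth 0. For $1\le j\le k$, a request $(a',b')$ of depth $j-1$ has one child for every sequence
$$a'=a_0,a_1,\ldots,a_q=b'$$
in $M$ with $1\le q\le2k+1$. This child is a choice of depth $j$. Its own children are the $q$ requests $(a_{i-1},a_i)$, also of depth $j$. A request $(a',b')$ of depth $k$ is a leaf and costs $\rho(a',b')$. The size of the tree is
$$O\bigl((|M|+1)^{2k^2}(2k+1)^k\bigr)\le n^4k^{O(k^2)},$$
which is polynomial because $k^7\le\lceil\log_2n\rceil$.

A *selection* consists of the root, one child of each selected non-leaf request, and all children of each selected choice. Its cost is the total cost of its leaves. It *collects* $t$ if one of its choices of depth $j(t)$ contains a port of $t$.

The leaves of a selection describe a walk through all ports of its choices. Buy a shortest path for each leaf. Among the terminals owning those ports, take one of lowest level and buy its lightest arm. The resulting edge set serves every collected terminal, and its weight is at most the cost of the selection plus $R$.

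**Segments give selections.** Let $W$ be an $R$-segment, ordered by position, and let $c=p_t$ for its first terminal $t$. For $0\le j\le k$, divide its interval into $k^j$ equal half-open *$j$-cells*. By (1), a $j$-cell contains at most one terminal of $W$ of class at most $j$. Therefore $d(W)\le\sum_{j=1}^kk^j\cdot Rk^{1-j}=k^2R$.

Represent each $t\in W$ by a port of $t$ in $M$ within distance $d_t/k^2$ of $p_t$. Visiting the representatives in order costs at most $R+2d(W)/k^2\le3R$.

Let $W_j\subseteq W$ consist of the terminals of class at most $j$, the first terminal of each nonempty $j$-cell, and the last terminal of $W$. These sets increase with $j$. The set $W_0$ consists of the two ends of $W$, and $W_k=W$. The terminals strictly between consecutive members of $W_{j-1}$ lie in one $(j-1)$-cell, so at most $2k$ of them belong to $W_j$.

Consequently there is a selection whose depth-$j$ requests represent the consecutive pairs of $W_j$. If $|W|=1$, we use a request $(a,a)$ at every depth. This selection costs at most $3R$ and collects all of $W$.

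**The linear program.** For each search tree, take a variable $x_\nu\ge0$ for each node $\nu$. Also take a variable $y_{t,\nu}\ge0$ for each choice $\nu$ of depth $j(t)$ containing a port of $t$. Maximize
$$\sum_t\frac{d_t}{j(t)}\sum_\nu y_{t,\nu}\tag{4}$$
subject to the following constraints:

- The root has $x$-value 1.
- The $x$-value of a non-leaf request is the sum of those of its children.
- Every child of a choice has the same $x$-value as that choice.
- $\sum_{\text{leaves }\nu}\mathrm{cost}(\nu)\,x_\nu\le3R$.
- For each $t$ and each node $\omega$, the sum of $y_{t,\nu}$ over the subtree rooted at $\omega$ is at most $x_\omega$.

For the tree associated with $W$ above, the optimum is at least $\mathrm{val}(W)$. Indeed, let $x$ indicate the selection, and for each $t\in W$ set $y_{t,\nu}=1$ at one selected choice that collects $t$.

Among all $(R,c,a,b)$, keep one that maximizes $\Lambda/R$, where $\Lambda$ is the optimum of (4). If no program has a positive optimum, there is no segment and we return $\emptyset$.

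**Rounding.** Working downward, let each selected non-leaf request $\omega$ independently pick its child $\nu$ with probability $x_\nu/x_\omega$. Then every node $\nu$ is selected with probability $x_\nu$, and the expected cost is at most $3R$.

Fix $t$ of class $j$. Let $X$ be the sum of $y_{t,\nu}/x_\nu$ over selected $\nu$, so that $\mathbb EX=\sum_\nu y_{t,\nu}$. Two distinct depth-$j$ choices $\nu,\nu'$ can both be selected only if their lowest common ancestor $\omega$ is a choice. In that case $\Pr[\nu'\mid\nu]=x_{\nu'}/x_\omega$.

Condition on $\nu$ being selected. By the last constraint, each of the $j-1$ choices above $\nu$ contributes at most 1 to the expectation of $X$, and so does $\nu$ itself. Hence $\mathbb EX^2\le j\,\mathbb EX$. The Cauchy–Schwarz inequality gives $\Pr[X>0]\ge\mathbb EX/j$. It follows that
$$\mathbb E\Bigl[d(\text{collected terminals})-\frac\Lambda{4R}(\text{cost}+R)\Bigr]\ge0.\tag{5}$$

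This expectation can be computed exactly after any of the picks have been fixed. The expected cost is linear. The probability of missing a terminal is computed upward, by taking weighted averages at requests and products at choices. The method of conditional expectations therefore finds a selection for which the quantity in (5) is non-negative. Its edge set is the required $F$. ∎

### C. The Algorithm and Its Ratio

> **Algorithm MSA**
>
> 1. Record the solution consisting of a lightest $t$-arm for every $t\ne r$.
> 2. For every integer $H$ with $2^7\le H\le\lceil\log_2n\rceil$, determine the tame ports. Run the greedy method of Lemma II.4 with the procedure of Lemma III.3, and record its output.
> 3. Return the lightest recorded solution.

Fig. 1. A multi-scale approximation algorithm for SMFT.

**Theorem III.4.** *Algorithm MSA is deterministic, runs in polynomial time on all instances, and has approximation ratio*
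$$O\!\left(\frac{\log L\,\log\log\log L}{(\log\log L)^2}\right).$$

*Proof:* All recorded solutions are feasible, and Lemmas II.4 and III.3 give the running time. For bounded $H$, the ratio follows from (2).

Otherwise put $B=96H\cdot\mathrm{OPT}/\ln^2k$. Since $H\ge k^7$ and $H$ is large, $B\ge54k^6\,\mathrm{OPT}$. Lemmas III.2 and III.3 then give (3) whenever $d(U)>B$. By Lemma II.4, the ratio is at most
$$\frac{96H}{\ln^2k}\Bigl(2+\max\Bigl\{0,\ln\frac{\ln^2k}8\Bigr\}\Bigr)=O\!\left(\frac{H\log\log H}{\log^2H}\right).$$
Finally, $H=\Theta(\log L)$. ∎

## IV. Hardness of Approximating SMFT

Randomized algorithms in this section have error probability at most $1/3$.

### A. The General Case

**Theorem IV.1.** *Suppose that for some $\epsilon>0$, no randomized algorithm decides 3SAT on $s$-clause formulas in time $2^{O(s^\epsilon)}$. Then there is a constant $c>0$ such that no randomized polynomial-time algorithm approximates SMFT within*
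$$c\,\frac{\log n\,\log\log\log n}{(\log\log n)^2}$$
*on all sufficiently large instances, even if every edge has weight 1.*

*Proof:* As in [2], we start from the following result of Feige [15]. For an absolute constant $\epsilon_0>0$, 3SAT reduces in polynomial time to formulas with three distinct variables per clause and exactly five clauses per variable. A YES formula is satisfiable. In a NO formula, every assignment violates at least an $\epsilon_0$ fraction of the clauses.

Let the clauses be $C_1,\ldots,C_m$. By taking disjoint copies, we may assume $s\le m\le s^{O(1)}$. Put $D=\lfloor m^\zeta\rfloor$, where the constant $\zeta\in(0,1/3]$ is small enough that $D\log m=O(s^\epsilon)$. Throughout, $m$ is sufficiently large.

**A set system.** Let $\mathcal U$ consist of the triples $(x,C,C')$ in which $C\ne C'$ are clauses containing the variable $x$. Then $|\mathcal U|=12m$. A *label* is a pair $(C,\alpha)$, where $\alpha$ is one of the seven satisfying assignments of $C$. It *covers* the triples $(x,C,C')$ with $\alpha(x)=1$ and the triples $(x,C',C)$ with $\alpha(x)=0$. So each label covers exactly a $1/m$ fraction of $\mathcal U$.

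A *labeling* picks one label per clause. In the YES case, a satisfying assignment gives a labeling that covers $\mathcal U$. In the NO case, every labeling gives conflicting values to at least $\epsilon_0m/5$ variables, and each such variable yields an uncovered triple. Every labeling then misses at least a $\gamma=\epsilon_0/60$ fraction of $\mathcal U$.

**The instance.** A *block* of depth $D+1$ is a path of two edges, whose ends are its *poles*. A block of depth $j\le D$ has poles $v_0,v_m$ and *joints* $v_1,\ldots,v_{m-1}$. For each label $(C_i,\alpha)$, it has a child block of depth $j+1$ with poles $v_{i-1},v_i$. The children are otherwise disjoint. The graph on the Steiner nodes is one block of depth 0, the *top block*.

A random *$j$-group* of a block $\beta$ of depth at most $j$ is a set of depth-$j$ blocks, defined recursively. If $\beta$ has depth $j$, the group is $\{\beta\}$. Otherwise draw a uniform $e\in\mathcal U$, and take the union of independent $j$-groups of the children whose labels cover $e$. A given depth-$j$ block belongs to a $j$-group of the top block with probability $m^{-j}$.

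For $1\le j\le D$, create $K_j=\lfloor m^{j+1}/4\rfloor$ terminals of level $j$. In $G_0$ they are children of one terminal of level $j-1$. Give each of them an independent $j$-group of the top block. Join each terminal to one joint of every block in its group, never using a joint twice. Join $r$ to a pole of the top block. All edges have weight 1.

The construction fails only if some block lies in at least $m$ groups. For one block of depth $j$, this has probability at most $\binom{K_j}{m}m^{-jm}\le(\mathrm e/4)^m$. There are $\exp(o(m))$ blocks, so failure has probability $o(1)$. The instance satisfies $\log n=\Theta(D\log m)$.

**The YES case.** Descend from the top block through the children given by a covering labeling. The blocks reached at depth $D+1$ form a path of $2m^{D+1}$ edges. This path contains the poles and joints of every block reached, and every group contains a reached block. One more edge per terminal, including $r$, therefore gives every non-root terminal an arm to $r$. Hence
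$$\mathrm{OPT}\le3m^{D+1}.\tag{6}$$

**The NO case.** Put $\delta=1/\ln D$. With probability $1-o(1)$, the sampled groups have the following property.

> (S) For each $1\le j\le D$ and each set $\mathcal B$ of at most $Dm^j$ blocks of depth $j$, the fraction of level-$j$ terminals whose groups avoid $\mathcal B$ is at least $\Pr[\text{a random $j$-group of the top block avoids }\mathcal B]-\delta$.

Indeed, there are $\exp(O(D^2m^j\log m))$ such sets. By Hoeffding's inequality, each one violates the condition with probability at most $\exp(-2\delta^2K_j)\le\exp(-\Omega(m^{j+1}/\log^2m))$. Since $D\le m^{1/3}$, a union bound applies.

Assume (S), and let $A$ be a feasible solution with $|A|\le Dm^{D+1}$. A block is *crossed* if $A$ contains a path inside it between its poles. A crossed block of depth at most $D$ has a crossed child for every clause. Fix one such child per clause and call it *primary*. The labels of the primary children form a labeling. A crossed block that is not a primary child is a *source*.

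Let $m^iy_i$ be the number of sources of depth $i$, and put $Y=\sum_{i=0}^{D+1}y_i$. Exactly $m^j(y_0+\cdots+y_j)$ blocks of depth $j$ are crossed. Thus
$$|A|\ge2m^{D+1}Y.\tag{7}$$
In particular $Y\le D$, so (S) applies to the crossed blocks of each depth.

Let $q_j$ be the probability that a random $j$-group of the top block contains no crossed block. Consider a level-$j$ terminal $t$ whose group contains none. A $t$-arm in $A$ begins at a joint $v$ of an uncrossed depth-$j$ block. No other terminal is adjacent to $v$, and no terminal of level at most $j$ is adjacent to a non-pole node of a depth-$(j+1)$ block. So the arm crosses a child with pole $v$, and this child is a source. Each source arises from at most two terminals in this way. By (S) and $K_j\ge m^{j+1}/5$,
$$10y_{j+1}\ge q_j-\delta\qquad(1\le j\le D).\tag{8}$$

The heart of the proof is that a source far above depth $j$ does little to reduce $q_j$.

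**Claim.** *Let $Z=\ln\ln D$. There is a constant $c_0$, depending only on $\gamma$, such that*
$$q_j\ge\exp\Bigl(-\sum_{i=0}^jy_i\,g(j-i)\Bigr)-\delta,$$
*where $g(h)=Z$ for $h\le c_0Z$, and $g(h)=c_0/h$ otherwise.*

To prove the claim, fix $j$. A block of depth $i\le j$ has *height* $j-i$. Let $q(\beta)$ be the probability that a $j$-group of $\beta$ contains no crossed block, and put
$$z(\beta)=-\ln\bigl(\delta+(1-\delta)q(\beta)\bigr)\in[0,Z].$$
At height 0, this equals $Z$ for crossed blocks and 0 for the others. Every crossed block contains a crossed block of height 0, and so has $z>0$.

For numbers $u_i\in[0,1]$,
$$\delta+(1-\delta)\prod_iu_i\ge\prod_i\bigl(\delta+(1-\delta)u_i\bigr).$$
For two factors the difference is $\delta(1-\delta)(1-u_1)(1-u_2)$, and the general case follows by induction.

Let $\beta$ have positive height. Draw a uniform $e\in\mathcal U$, and let $X$ be the sum of $z(\sigma)$ over the children $\sigma$ whose labels cover $e$. The inequality above and the independence of the children's groups give
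$$\exp(-z(\beta))\ge\mathbb E\exp(-X),\qquad\mu:=\mathbb EX=\frac1m\sum_{\text{children }\sigma}z(\sigma).\tag{9}$$
By Jensen's inequality, $z(\beta)\le\mu$.

We next define the share $a(\beta)$ of $z(\beta)$ that is due to primary descendants. An uncrossed block has $a=0$, and a crossed block of height 0 has $a=Z$. For a crossed block $\beta$ of positive height, let $\bar a$ and $\bar z$ be the averages of $a$ and $z$ over its $m$ primary children, and put
$$\theta=z(\beta)/\mu\le1,\qquad a(\beta)=\theta\bar a.$$
Inductively, $0<\bar a\le\bar z\le\mu$ and $0<a(\beta)\le z(\beta)$.

For crossed $\beta$ we have $z(\beta)-a(\beta)=\theta(\mu-\bar a)\le\mu-\bar a$. For uncrossed $\beta$ we have $z(\beta)\le\mu$, and all crossed children are sources. In both cases,
$$z(\beta)-a(\beta)\le\frac1m\sum_{\text{children }\sigma}\bigl(z(\sigma)-a(\sigma)\bigr)+\frac1m\sum_{\text{source children }\sigma}a(\sigma).$$
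Since $z=a$ at height 0, unrolling this inequality gives
$$z(\text{top block})\le\sum_{i=0}^j\ \sum_{\text{sources $\sigma$ of depth }i}m^{-i}a(\sigma).\tag{10}$$
Also $q_j\ge\exp(-z(\text{top block}))-\delta$. It therefore suffices to prove $a(\beta)\le g(h)$ for every crossed block $\beta$ of height $h$.

Consider the potential
$$\Phi(a,z)=\frac1a+\ln\frac za+\ln\frac Za.$$
We show by induction that $\Phi(a(\beta),z(\beta))\ge c_2h$, for a constant $c_2>0$ chosen below. This is clear for $h=0$.

The function $a\Phi(a,z)=1+a\ln(z/a)+a\ln(Z/a)$ is jointly concave for $a,z>0$. Averaging over the primary children thus gives $\bar a\,\Phi(\bar a,\bar z)\ge c_2(h-1)\bar a$, that is, $\Phi(\bar a,\bar z)\ge c_2(h-1)$. Moreover,
$$\Phi(a(\beta),z(\beta))-\Phi(\bar a,\bar z)=\frac{1/\theta-1}{\bar a}+\ln\frac\mu{\bar z}+\ln\frac1\theta.\tag{11}$$
All three terms are non-negative. We bound one of them below by a constant.

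*Case 1: $\bar z\le(1-\gamma/4)\mu$.* The second term is at least $\gamma/4$.

*Case 2: $\bar z>(1-\gamma/4)\mu$.* The contribution of the non-primary children to $X$ has mean $\mu-\bar z<\gamma\mu/4$. By Markov's inequality, it exceeds $\mu/2$ with probability at most $\gamma/2$. The primary children contribute nothing with probability at least $\gamma$, since their labels form a labeling. Hence $\Pr[X\le\mu/2]\ge\gamma/2$.

The function $\exp(x)-1-x$ is non-negative, and it increases for $x\ge0$. As $\mathbb E[\mu-X]=0$, (9) yields
$$\mu-z(\beta)\ge\ln\mathbb E\exp(\mu-X)\ge\ln\Bigl(1+\frac\gamma2\bigl(\exp(\mu/2)-1-\mu/2\bigr)\Bigr).$$
Divide the right side by $\mu\min\{\mu,1\}$. The quotient is continuous and positive on $(0,\infty)$, with limits $\gamma/16$ at 0 and $1/2$ at infinity. It is therefore at least some $c_1=c_1(\gamma)>0$, and
$$1-\theta\ge c_1\min\{\mu,1\}.$$
If $\mu\le1$, the first term of (11) is at least $(1-\theta)/\mu\ge c_1$. If $\mu>1$, the third term is at least $1-\theta\ge c_1$.

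The induction thus holds with $c_2=\min\{c_1,\gamma/4\}$. Since $z(\beta)\le Z$, we get
$$c_2h\le\frac1{a(\beta)}+2\ln\frac Z{a(\beta)}\le\frac3{a(\beta)}+2Z.$$
With $c_0=6/c_2$, this gives $a(\beta)\le c_0/h$ whenever $h>c_0Z$. For smaller $h$, use $a(\beta)\le Z$. This proves the claim.

**The gap.** We have $\sum_{h=0}^Dg(h)=O(Z^2+\ln D)\le c_3\ln D$ for a constant $c_3$. Substitute the claim into (8), average over $j$, and use convexity of the exponential. This gives
$$\frac{10Y}D\ge\exp\Bigl(-\frac{c_3Y\ln D}D\Bigr)-\frac2{\ln D}.$$
Writing $u=Y\ln D/D$, we obtain $(10u+2)\exp(c_3u)\ge\ln D$, so $u=\Omega(\ln\ln D)$. By (7),
$$|A|=\Omega\Bigl(m^{D+1}\,\frac{D\ln\ln D}{\ln D}\Bigr).\tag{12}$$
Solutions with $|A|>Dm^{D+1}$ satisfy this bound trivially.

Since $D=\lfloor m^\zeta\rfloor$, we have $\log n=\Theta(D\log D)$. The ratio between (12) and (6) is therefore $\Omega(f(n))$, with a constant depending on $\zeta$. For small enough $c$, a $c\,f(n)$-approximation would distinguish the two cases. With a constant number of repetitions, it would decide 3SAT in randomized time $2^{O(D\log m)}=2^{O(s^\epsilon)}$, contrary to the hypothesis. ∎

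### B. Fixed $L$ and Fixed $\Delta_s$

We use two known results.

- For every sufficiently large fixed $k$, SET COVER with sets of size at most $k$ cannot be approximated in polynomial time within $\ln k-O(\ln\ln k)$ unless $\mathbf P=\mathbf{NP}$ [16].
- For fixed $\Delta\ge3$ and $\epsilon>0$, vertex cover in $\Delta$-uniform hypergraphs is **NP**-hard to approximate within $\Delta-1-\epsilon$ [17]. This holds even when degrees are bounded by a constant depending on $\Delta$ and $\epsilon$ [18, Theorem 5 and the remark following it].

**Theorem IV.2.** *Unless $\mathbf P=\mathbf{NP}$, the following hold for unit-weight SMFT.*

(i) *For every sufficiently large fixed $L$, no polynomial-time algorithm has ratio $\ln\ln L-O(\ln\ln\ln L)$ on instances whose arms have at most $L$ edges.*

(ii) *For fixed $\Delta\ge3$ and $\epsilon>0$, no polynomial-time algorithm has ratio $\Delta-1-\epsilon$ on instances with $\Delta_s\le\Delta$.*

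*Proof:* Take a SET COVER instance with sets of size at most $k$ and optimum $\sigma^*$. Put $b=k+1$ and $D=\lceil2b\ln b\rceil$.

For each set, create a *wire*: a path of Steiner nodes with positions $0,\ldots,b^{D+1}$. Identify all nodes at position 0 and join the resulting node to $r$. For $0\le i\le D$, divide $[0,b^{D+1}]$ into $b^i$ equal *$i$-intervals*. For $i<D$, each $i$-interval has $k$ inner division points separating its $(i+1)$-intervals.

For each $i<D$, each $i$-interval $I$ and each element $e$, create a terminal $(I,e)$ of level $i+1$. The tree $G_0$ is formed as in the previous proof. On the wire of each set containing $e$, join $(I,e)$ to an inner division point of $I$, using different points for different elements.

There are at most $k\sigma^*$ elements, and hence at most $\sigma^*b^D$ terminals, including $r$. Buying the wires of an optimal cover and one edge per terminal shows that
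$$\mathrm{OPT}\le(1+1/b)\,\sigma^*b^{D+1}.$$

Conversely, let $A$ be feasible. Let $\mathcal S_I$ be the family of sets whose wires have all their edges over $I$ in $A$. For each $i$-interval $I$ with $i<D$, extend $\mathcal S_I$ to a cover by adding one set per uncovered element. Let $\sigma$ be the size of the smallest cover obtained. Each of these families $\mathcal S_I$ then misses at least $\sigma-|\mathcal S_I|$ elements.

For a missed element $e$, an $(I,e)$-arm in $A$ starts on the wire of a set outside $\mathcal S_I$. Terminals of level at most $i+1$ attach only at endpoints of $(i+1)$-intervals, and no two attach at the same node. The arm therefore traverses a whole $(i+1)$-interval of $I$ on that wire. Each pair of a wire and an $(i+1)$-interval arises from at most two terminals.

Let $s_i$ be the average of $|\mathcal S_I|$ over all $i$-intervals. Since $\mathcal S_I\subseteq\mathcal S_{I'}$ for $I'\subseteq I$, we have shown that
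$$s_{i+1}-s_i\ge\frac{\sigma-s_i}{2b}.$$
Hence $\sigma-s_D\le(1-1/(2b))^D\sigma\le\sigma/b$, and
$$|A|\ge s_Db^{D+1}\ge(1-1/b)\,\sigma b^{D+1}.$$
An $\alpha$-approximation for these instances thus gives an $\alpha(1+2/k)$-approximation for SET COVER. For fixed $k$, the reduction takes polynomial time.

Every arm has at most $2b^{D+1}+2=\exp(O(k\ln^2k))$ edges. For (i), take the largest $k$ with $2b^{D+1}+2\le L$. Then $\ln k\ge\ln\ln L-O(\ln\ln\ln L)$, and [16] applies.

For (ii), regard the vertices of a bounded-degree $\Delta$-uniform hypergraph as sets and its edges as elements. Every non-root terminal then has Steiner degree $\Delta$, and $r$ has Steiner degree 1. Apply [17], [18] with $\epsilon/2$, choosing $k$ at least the degree bound and at least $4\Delta/\epsilon$. ∎
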